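# Domain Adaptation by Marginal Matching: A Complete Causal Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many domain adaptation methods learn a representation and class weights under which the reweighted source features and the unlabeled target features have the same distribution. Gong et al. (2016) asked when such a match extends to the labels. They gave a sufficient condition that involves the unobserved target labels, and suggested that the real answer depends on causal direction. In this paper, we characterize all matches, for every latent causal graph and all neural network encoders, when the causal mechanisms carry small independent perturbations. An informative match can be wrong if and only if the label descends both from the domain and from a latent variable that the domain does not affect. Moreover, in every graph, an informative match with non-constant class weights is correct. Label shift therefore certifies a representation, without target labels or knowledge of the graph. The characterization is stable at an inverse-polynomial tolerance. It gives a target risk bound with no unobservable term, from one source and one target domain, with sample size polynomial in the size of the network.

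## 1. Introduction

A classifier is often used on data that differ from its training data. When a diagnostic model moves to a new hospital, for example, the scanner, the patients and the prevalence of the disease may all change. Unsupervised domain adaptation tries to correct for this using labeled source data and unlabeled target data.

Invariant component (IC) methods look for a representation with the same distribution in both domains (Baktashmotlagh et al., 2013; Ganin et al., 2016). To allow the class proportions to change, Gong et al. (2016), building on Zhang et al. (2013), also learn weights for the source classes. They asked when a match of the marginal distributions implies a match of the class-conditional ones. They proved that it does under a linear independence assumption, $\mathbf A^{\mathbf{CIC}}$, on the source and target class-conditionals of the learned features. They also remarked that violations should be common when the features cause the label and rare when the label causes the features.

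The difficulty is that the assumption must hold for a representation that was optimized to make the marginals agree. Such a representation can misalign the classes (Zhao et al., 2019; Johansson et al., 2019), and general risk bounds accordingly contain terms that depend on target labels (Ben-David et al., 2010; Tachet des Combes et al., 2020). Positive results are known for linear models. Chen & Bühlmann (2021) showed that the success of matching in linear structural models depends on causal direction, and Timilsina et al. (2024) identified shared linear components under a variability assumption. Other guarantees use several source domains (Kong et al., 2022; Wu et al., 2025). For general latent graphs, Ng et al. (2025) identify the parents, children and spouses of the label, given invertible mixing and at least $2k+1$ sufficiently different domains for $k$ latent variables.

In this paper, we use one source and one target domain. The graph is arbitrary and unknown, and the label may sit anywhere in it. The observation maps may be nonlinear, non-invertible and different in the two domains. We model the independence of mechanisms (Schölkopf et al., 2012) by perturbing each mechanism independently, as in smoothed analysis (Spielman & Teng, 2004). We first list all exact matches, and obtain a necessary and sufficient graphical condition for matching to be reliable. We then treat approximate matches and finite samples. The main tool is a faithfulness theorem for learned features: a linear relation among their distributions must already hold for each individual.

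Table 1: Notation.

| Symbol | Meaning |
|---|---|
| $E,\ Y,\ V,\ X$ | domain, label, latent variables, observation |
| $\pi^S,\ \pi^T$ | source and target class proportions |
| $\beta,\ \beta^*$ | learned weights, true weights $\beta^*_c=\pi^T_c/\pi^S_c$ |
| $f^S,\ f^T$ | learned features as functions of $V$ |
| $J$ | discrepancy between the feature marginals |

## 2. Matching Components

### 2.1. Causal Model

Let $\mathcal G$ be a directed acyclic graph on the domain $E\in\{S,T\}$, the label $Y\in\{1,\dots,C\}$, $C\ge2$, and latent variables $V_1,\dots,V_k\in[0,1]$. The node $E$ has no parents. Every other node $j$ has a mechanism $p_j(v_j\mid v_{\mathrm{pa}(j)})$, which is a conditional density or, for $Y$, a conditional mass function. Thus the mechanisms that change are those of the children of $E$.

We observe $X=g_E(V)$, where $g_S,g_T$ are unknown Lipschitz maps. They may ignore some latent variables, so hidden confounders are allowed.

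### 2.2. Independent Mechanisms

A *kernel* for node $j$ is a function $\eta(v_j,v_{\mathrm{pa}(j)})$. Let $\|\eta\|_{\rm Lip}$ be the larger of its sup norm and its Lipschitz constant in the continuous arguments. A *direction* is a kernel whose integral, or sum, over $v_j$ is zero.

For a latent node $j$, we use the basis of directions
$$\psi=\cos(\pi\nu_j v_j)\prod_{\text{latent } i\in \mathrm{pa}(j)}\cos(\pi\nu_i v_i)\cdot 1\{\text{the discrete parents equal }t\},$$
indexed by $t$ and by integers $\nu_j\ge1$, $\nu_i\ge0$. For $Y$, the first factor is replaced by $1\{y=c\}-1\{y=C\}$, with $c<C$. Let $|\psi|$ be the largest frequency in $\psi$, or zero if there is none.

Starting from arbitrary positive Lipschitz mechanisms $\bar p_j$, we set
$$p_j=\bar p_j+\sigma\sum_\psi(1+|\psi|)^{-s}\,\xi_{j,\psi}\,\psi, \tag{1}$$
where the $\xi_{j,\psi}$ are independent and uniform on $[-1,1]$. Here $s>k+1$, and $\sigma>0$ is small enough that always $p_j\ge\frac12\min\bar p_j$. The perturbation can be arbitrarily small and can have any finite number of derivatives. The maps $g_S,g_T$ are fixed before it is drawn.

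### 2.3. Matching Objective

A *candidate* consists of encoders $\phi_S,\phi_T$ with values in $\mathbb R^d$, possibly equal, and weights $\beta_c\ge0$ with $\sum_c\beta_c\pi^S_c=1$. Write $f^e=\phi_e\circ g_e$. After a common rescaling, both features take values in the unit ball.

For a signed measure $\mu$ on $[-1,1]$, let $\|\mu\|$ be the supremum of $\int\chi\,d\mu$ over 1-Lipschitz functions with $|\chi|\le1$. In particular, $\|\delta_t-\delta_{t'}\|=|t-t'|$. For a measure on the unit ball, take the supremum of this norm over all one-dimensional projections. The discrepancy is
$$J=\Big\|\sum_c\beta_c\pi^S_c\,P^S(f^S\in\cdot\mid Y=c)-P^T(f^T\in\cdot)\Big\|. \tag{2}$$
It vanishes exactly when the Gaussian-kernel objective $J^{ci}$ of Gong et al. (2016), applied to these features, vanishes.

**Definition 1.** A candidate is a *match* if $J=0$. It is *correct* if $\beta=\beta^*$ and $P^S(f^S\in\cdot\mid Y=c)=P^T(f^T\in\cdot\mid Y=c)$ for all $c$. It is *$\gamma$-informative* if two of its source class-conditionals are at distance at least $\gamma$, and *informative* if this holds for some $\gamma>0$.

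We call a candidate *regular* if $f^S,f^T$ are $C^\infty$, or if both encoders are neural networks. The networks may have any real weights and any architecture from a fixed countable list. We only require the output to be locally Lipschitz in the input and the weights. This includes ReLU networks of every width and depth.

### 2.4. Characterization of Matches

Let $\mathsf P$ be the set of latent ancestors of $Y$. Three further sets of latent nodes determine the answer.

- $\mathsf U$ contains the nodes reached from $E$ by a directed path that avoids $Y$.
- $\mathsf Z$ contains $\mathsf P$ and the nodes reached from $\mathsf P$ by a directed path that avoids $Y$.
- $\mathsf D$ contains the descendants of $Y$.

**Definition 2.** The label is *shifted* if it is a descendant of $E$. It is *mixed* if it is shifted and some node of $\mathsf P$ is not a descendant of $E$.

Let $\mathsf I$ be the complement of $\mathsf U\cup\mathsf Z$ if the label is shifted, and the complement of $\mathsf U$ otherwise. Then
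$$P^S(V_{\mathsf I}\mid Y)=P^T(V_{\mathsf I}\mid Y). \tag{3}$$
Indeed, in the shifted case, $\mathsf I$ contains no ancestor of $Y$ and has all its parents in $\mathsf I\cup\{Y\}$. The conditional density is therefore $\prod_{j\in\mathsf I}p_j$ in both domains. In the other case, $(V_{\mathsf I},Y)$ are non-descendants of $E$.

**Theorem 1.** *With probability one, the following holds for all regular candidates simultaneously. A candidate is a match if and only if $f^S=f^T=:f$ and at least one of these conditions holds:*

*(a) $f$ depends only on nodes outside $\mathsf U\cup\mathsf Z\cup\mathsf D$;*

*(b) $f$ depends only on $V_{\mathsf I}$, and $\beta=\beta^*$;*

*(c) $f$ depends only on non-descendants of $E$, and $\beta\equiv1$.*

Features of type (a) are independent of the label. Those of type (b) are the conditional invariant components that the method is meant to find. Only type (c) can be both informative and wrong.

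**Corollary 1.** *With probability one:*

*1. In every graph, every informative regular match with $\beta\not\equiv1$ is correct.*

*2. If the label is not mixed, every informative regular match is correct.*

*3. If the label is mixed, there is an $h$ such that $f^S=f^T=V_h$, $\beta\equiv1$ is an informative match with $P^S(Y\mid V_h)\ne P^T(Y\mid V_h)$.*

The match in part 3 is available whenever the encoders can recover $V_h$. For $X=V$ it is a linear projection. Theorem 1 and Corollary 1 are proved in Section S5 of the Supplementary Material, as consequences of the quantitative result below.

## 3. Theoretical Analysis

A probability-one statement leaves open that wrong candidates come exponentially close to matching. We now exclude this.

Say that a class $\mathcal F$ of functions $[0,1]^k\to[-1,1]$ has *size $n$* if its members are $n$-Lipschitz and, for every $0<\epsilon\le1$, it contains a sup-norm $\epsilon$-net with at most $(2/\epsilon)^n$ elements. A candidate *belongs to* $\mathcal F$ if $\langle u,f^e\rangle\in\mathcal F$ for both $e$ and all unit vectors $u$.

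For example, consider networks with $p$ weights in $[-B,B]$ that are $L$-Lipschitz in the weights for the maximum norm. One can take $n$ to be the larger of $O((p+d)\log(2+BL))$ and the Lipschitz constant of the features in $V$. A class of size $n$ also has every larger size.

We fix $\mathcal F$ before the perturbation is drawn, and take $n$ large enough that
$$\sigma\ge1/n,\qquad p_j\ge1/n,\qquad\|p_j\|_{\rm Lip}\le n\qquad\text{for all }j\text{ and all }\xi. \tag{4}$$
For a set $A$ of latent nodes, let $\operatorname{osc}_A f$ be the supremum of $|f(v)-f(v')|$ over $v,v'$ that agree outside $A$.

**Theorem 2.** *There is a constant $b=b(\mathcal G,C,s)$ with the following property. Let $\mathcal F$ have size $n\ge b$, and assume (4). With probability at least $1-e^{-n}$, every candidate belonging to $\mathcal F$ with $J\le n^{-b}$ satisfies*
$$|f^S(v)-f^T(v')|\le1/n\quad\text{whenever }v,v'\text{ agree outside }\mathsf U, \tag{5}$$
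$$\|\beta-1\|_\infty\cdot\operatorname{osc}_{\mathsf Z}f^S\le1/n, \tag{6}$$
$$\|\beta-\beta^*\|_\infty\cdot\operatorname{osc}_{\mathsf D}f^S\le1/n. \tag{7}$$

The proof occupies Sections S1–S4.

**Remark.** Within a domain, a feature can carry information about $Y$ in two ways: through the causes of $Y$, which reach $\mathsf Z$, or through its effects $\mathsf D$. The first forces the weights to be constant. The second forces them to be the true weights. Non-constant weights therefore reveal that only the second is in use.

For the finite-sample result, we treat $\pi^S$ as known. Draw $m$ examples from each source class and $m$ unlabeled target examples, and let $\hat J$ be (2) evaluated on the empirical distributions. We take $b$ large enough for both Theorem 2 and the next theorem.

**Theorem 3.** *In the setting of Theorem 2, let $0<\gamma\le1$, $n\ge4/\gamma^2$ and $m\ge n^{2b+2}$. With probability at least $1-2e^{-n}$, the following hold for all candidates belonging to $\mathcal F$.*

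*1. Every match passes the test $\hat J\le n^{-b}/2$.*

*2. Suppose that a $\gamma$-informative candidate passes the test, and that either $\|\beta-1\|_\infty\ge\gamma$ or the label is not mixed. Then $\|\beta-\beta^*\|_\infty\le2/(\gamma n)$. Moreover, for every loss $\ell(z,y)\in[0,1]$ that is 1-Lipschitz in $z$,*
$$\Big|\mathbb E^T\ell(\phi_T(X),Y)-\mathbb E^S\big[\beta_Y\,\ell(\phi_S(X),Y)\big]\Big|\le\frac5{\gamma n}. \tag{8}$$

The proof is in Section S6. The quantities $\hat J$ and $\beta$ are observed, and informativeness concerns only the source. Since $n$ may be increased freely, accuracy $\epsilon$ requires a sample size polynomial in the size of the class, $1/\sigma$, $1/\gamma$ and $1/\epsilon$. The degree does not depend on the dimension of $X$ or of the representation.

## 4. Relation to IC-type Methods and Faithfulness

IC-type methods fix $\beta\equiv1$. By Theorem 1, their matches are exactly the functions of non-descendants of $E$. Such a feature is *counterfactually invariant*: an individual would receive the same value in either domain. Veitch et al. (2021) derived distributional invariances as consequences of counterfactual invariance, and Fawkes & Evans (2023) showed that the converse fails in general. Theorem 1 gives a converse for regular features under independent mechanisms.

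Faithfulness is known to be typical for the given variables of a Bayesian network (Meek, 1995; Boeken et al., 2024). Those results concern a finite list of conditional independences. Here the feature is selected from a continuum, after the distribution is known, for the purpose of making a discrepancy vanish.

## 5. Examples

Our results are theoretical, so we give examples in place of experiments.

**Anticausal features.** Take $E\to Y\to V_1$ and $Y\to V_2\leftarrow E$, as in Gong et al. (2016). The label is not mixed. Every informative regular match is a function of $V_1$ and has $\beta=\beta^*$, with no need for $\mathbf A^{\mathbf{CIC}}$.

**Covariate shift.** Take $V_1\to Y\leftarrow V_2\leftarrow E$. The informative matches are functions of $V_1$ with $\beta\equiv1$. Almost surely all of them are wrong, although $P(Y\mid V)$ does not change. These two examples confirm the remark of Gong et al. on causal direction.

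**Both kinds of feature.** Take $V_1\to Y\to V_2$ and $E\to Y$. Functions of $V_1$ match with $\beta\equiv1$ and are wrong. Functions of $V_2$ match with $\beta=\beta^*$ and are correct. Both have zero discrepancy, but their weights distinguish them.

**A complexity restriction is necessary.** Take $E\to Y\to V_1=X$ and any $\beta$. Let $\phi_S$ be the identity, and let $\phi_T$ be the increasing map from the target marginal to the reweighted source marginal. This is a Lipschitz match with arbitrary weights. Interpolating $\phi_T$ at $p$ equally spaced points gives a ReLU network with $O(p)$ weights and $J=O(1/p)$. Hence the tolerance in Theorem 2 must decrease at least polynomially with the size of the network.

## 6. Conclusion

Under independently perturbed mechanisms, we have determined which representations and class weights can match a source to a target. Informative matches can be wrong exactly when the label is mixed, and then only with constant weights. The guarantees are statistical and do not provide an efficient search procedure. The exponent $b$ depends on the latent graph and is not explicit. Finding its order, and extending the characterization to class-dependent location-scale transformations, remain open.

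---

# Supplementary Material

In Sections S1–S4, features are scalar members of $\mathcal F$, and implied constants depend only on $(\mathcal G,C,s)$.

## S1. Replacing a Mechanism

An *expression of size $N$* is a formal sum of at most $N$ terms
$$\mathbb E\big[\zeta(V_w)\,\delta_{f(V)}\mid do(V_A=x)\big].$$
The set $A$ of *fixed* nodes contains $E$ and is common to all terms. The other nodes are *free*. Each term has its own feature $f\in\mathcal F$, values $x$, node $w\neq E$ and weight $\zeta$ with $\|\zeta\|_{\rm Lip}\le N$. If $w$ is latent, $\zeta$ is piecewise linear with at most $N$ pieces.

The expectation integrates against the product of the mechanisms of the free nodes. An expression $R$ thus has a value, which is a signed measure, and $\|R\|$ is the norm of that value. For a free node $j$, let $R[j\to\eta]$ be the value obtained on replacing $p_j$ by the kernel $\eta$. It is linear in $\eta$.

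The next lemma is the only probabilistic step in the proof of Theorem 2. It compares a covering number with a small-ball probability, in the manner of Sauer et al. (1991).

**Lemma 1.** *There are constants $b_0,n_0$ such that, for $n\ge n_0$, the following holds with probability at least $1-e^{-n}$. Let $1/\delta\ge N\ge n$ be integers, and let $R$ have size $N$ with $\|R\|\le\delta^{b_0}$. For every free node $j$ and any $q=N^4$ directions $\eta_l$ with $\|\eta_l\|_{\rm Lip}\le1/\delta$, there is $\kappa\in\mathbb R^q$ with*
$$\|\kappa\|_1=1,\qquad\Big\|R\Big[j\to\sum_l\kappa_l\eta_l\Big]\Big\|\le\delta.$$

*Proof.* Fix $j,N,\delta$, put $\epsilon=\delta^{b_0}$, and condition on the other mechanisms.

The operator $\eta\mapsto R[j\to\eta]$ has norm at most $CN^2$ with respect to the sup norm. With respect to $\|\cdot\|_{\rm Lip}$, it is an $N^{O(1)}$-Lipschitz function of the features, weights and fixed latent values of $R$. Discretize the features, the fixed values, and the knots and values of the weights. This gives an $\epsilon$-net of these operators with at most $(N/\epsilon)^{O(N^2)}\le\epsilon^{-N^3}$ elements.

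If the conclusion fails, some operator $\mathcal A$ in the net satisfies
$$\|\mathcal Ap_j\|\le(1+N)\epsilon \tag{9}$$
and admits directions with $\|\eta_l\|_{\rm Lip}\le1/\delta$ such that $\|\mathcal A\sum\kappa_l\eta_l\|\ge\frac\delta2\|\kappa\|_1$ for all $\kappa$. The latter property does not involve $p_j$. For each $\mathcal A$ that has it, fix one such tuple of directions.

Replace each $\eta_l$ by a Fejér mean of its cosine series. At degree $t$, the uniform error is $O(\|\eta_l\|_{\rm Lip}\log t/t)$. A degree $\delta^{-O(1)}$ therefore preserves the lower bound, with $\delta/4$ in place of $\delta/2$. The new directions involve $M=\delta^{-O(1)}$ basis functions, and their coordinates on the scale of $\xi$ in (1) are at most $\delta^{-O(1)}$. Hence there are a constant $a$ and a $q$-dimensional subspace $W\subset\mathbb R^M$ such that adding any $z\in W$ to these coefficients changes $\mathcal Ap_j$ by at least $\delta^a\|z\|_2$.

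Condition on the remaining coefficients, and let $\mathcal B\subset[-1,1]^M$ be the set where (9) holds. Two points of $\mathcal B$ that differ by a vector of $W$ are at distance less than $\rho=\epsilon\delta^{-a-2}$. In an orthonormal basis of $W$, translate $\mathcal B$ by the points of
$$\rho\,\{0,\dots,\lfloor1/(\rho Mq)\rfloor\}^q.$$
The translates are disjoint and lie in $[-1-1/M,1+1/M]^M$. Comparing volumes gives
$$\Pr(\mathcal B)\le e(\rho Mq)^q\le\epsilon^{q/2}$$
when $b_0$ is large enough.

A union bound over the net gives failure probability at most $\epsilon^{N^4/2-N^3}\le\delta^{N^3}$. The sum over $j$, $N$ and $\delta$ is at most $e^{-n}$ for large $n$. ∎

**Conventions.** We prove Theorem 2 by contradiction. If no $b$ works, then for every large integer $i$ there are $n=n_i\ge i$, a model and class satisfying the conclusion of Lemma 1, and a candidate with $J\le n^{-i}$ that violates one of (5)–(7). Until the end of Section S4, all objects depend on $i$.

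A quantity is *tame* if it is at most $n^a$ for some constant $a$, and *visible* if it is at least $n^{-a}$ for some constant $a$. It is *negligible* if it is at most $n^{-a}$ for every constant $a$. Each bound is required only for large $i$. An expression is tame if its size is tame, and negligible if its norm is negligible. We write $\approx$ for equality up to a negligible error.

A quantity that is not negligible is visible along a subsequence, and we pass to subsequences without comment. A tame multiple of a negligible quantity is negligible.

An expression is *separated* if the distinct values that each fixed latent node takes in its terms are at visible distance. For a free latent node $j$ whose parents are all fixed, let $R_a(v)$ consist of the terms of $R$ with parent values $a$, with $do(V_j=v)$ added.

**Lemma 2.** *Let $R$ be tame and negligible, and let $j$ be free. There is a tame $q$ with these properties.*

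*(a) For any $q$ directions with tame $\|\cdot\|_{\rm Lip}$, some $\kappa$ with $\|\kappa\|_1=1$ makes $R[j\to\sum\kappa_l\eta_l]$ negligible.*

*(b) Suppose that $R$ is separated, $j$ is latent and its parents are fixed. For every $a$ and any $q$ points $v^l\in[0,1]$, some $\kappa$ with $\|\kappa\|_1=1$ makes $\sum\kappa_lR_a(v^l)$ negligible.*

*Proof.* Let $N\ge n$ be a tame size of $R$, and put $q=N^4+1$. Choose a negligible $\delta>0$ with $1/\delta$ an integer and $\|R\|\le\delta^{b_0}$. Lemma 1 gives (a).

For (b), let $\chi$ be a tame Lipschitz function of the parents that equals one at $a$ and zero at the other parent values in $R$. Let $\omega_v$ be a probability density on $[0,1]$, supported within $\delta^{1/4}$ of $v$, with $\|\omega_v\|_{\rm Lip}=O(\delta^{-1/2})$. Apply Lemma 1 to the directions $\eta_l=(\omega_{v^l}-\omega_{v^q})\chi$, $l<q$. The value of $R_a(v)$ has a tame Lipschitz constant in $v$, so
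$$R[j\to\eta_l]\approx R_a(v^l)-R_a(v^q).$$
The resulting coefficients of the $R_a(v^l)$ have $\ell_1$ norm at least one. Normalize them. ∎

## S2. From Distributions to Individuals

An expression is *plain* if $Y$ is fixed and all its weights are constants. A *response* $\mathbf r$ assigns to every free node a deterministic function of its parents, as in Balke & Pearl (1994). For plain $R$, using $\mathbf r$ in place of the mechanisms turns each term into a weighted point mass. Call their sum $R^{\mathbf r}$, and put
$$\|R\|_*=\sup_{\mathbf r}\|R^{\mathbf r}\|.$$
Evaluating the conditional quantile functions of the free nodes at independent uniform variables gives a random response for which the mean of $R^{\mathbf r}$ is the value of $R$. Hence $\|R\|\le\|R\|_*$. This section proves a converse.

Call a response *tame* if its functions have tame Lipschitz constants. Say that a family of measures indexed by an interval *moves* if its diameter is visible.

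**Lemma 3.** *Let $\Phi(v)$ be obtained by adding $do(V_j=v)$ to a tame, separated, plain expression. If $\sup_{v,v'}\|\Phi(v)-\Phi(v')\|_*$ is visible, then $\Phi^{\mathbf r}(\cdot)$ moves for some tame response $\mathbf r$.*

*Proof.* Choose $v,v'$ and a response that give a visible difference. They assign a full configuration to each term of $\Phi(v)-\Phi(v')$.

For node $j$ and each free node, list its distinct values as $t_1<\dots<t_p$, and replace $t_l$ by $(1-\epsilon)t_l+\epsilon l/p$. For a sufficiently small visible $\epsilon$, the difference stays visible. The pattern of equal values is unchanged, so each free value is still a function of its parent values. All distinct values are now visibly separated. These functions therefore have tame Lipschitz constants, and they extend to $[0,1]$-valued functions with the same constants. ∎

For a tame response, $\Phi^{\mathbf r}(v)$ has the form in the next lemma.

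**Lemma 4.** *Let $\mu(v)=\sum_{t\le N}\alpha_t\delta_{z_t(v)}$ for $v$ in a subinterval of $[0,1]$. Assume that $N$ is tame, $\sum|\alpha_t|\le N$, and the $z_t$ are $N$-Lipschitz with values in $[-1,1]$. If $\mu$ moves, then for every tame $q$ there are visibly separated points $v^1,\dots,v^q$ and a visible $\tau$ such that*
$$\Big\|\sum_l\kappa_l\mu(v^l)\Big\|\ge\tau\|\kappa\|_1\qquad\text{for all }\kappa.$$

*Proof.* Let $F_u(z)=\mu(u)([-1,z])$. All the measures have the same total mass. Integration by parts therefore gives $v,v'$ and a visible $\theta\le1$ with $\int_{-1}^1|F_v-F_{v'}|\ge\theta$.

Divide $[-1,1]$ into cells of equal visible length $\lambda\le\theta/(2Nq(2N+1))$. Call a cell *active* if $|\int\chi\,d\mu(u)|>\tau$ for some $u$ and some 1-Lipschitz $\chi$ that vanishes outside its interior. We choose $\tau$ below.

Let $Q$ be inactive, and let $\bar F_u$ be the mean of $F_u$ on $Q$. Take $\chi'$ to be half the centered sign of $F_u-\bar F_u$. Integration by parts gives
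$$\int_Q|F_u-\bar F_u|\le2\tau.$$
If $|u-u'|\le\lambda/(2N^2)$, then $F_u=F_{u'}$ on at least half of $Q$, so $\lambda|\bar F_u-\bar F_{u'}|\le8\tau$. Chaining from $v$ to $v'$ gives
$$\int_Q|F_v-F_{v'}|\le4\tau+8\tau\lceil2N^2/\lambda\rceil.$$

Choose a visible $\tau$ that makes this at most $\theta\lambda/4$. The inactive cells then contribute at most $\theta/2$ to $\int|F_v-F_{v'}|$. Each active cell contributes at most $N\lambda$, so there are at least $q(2N+1)$ active cells.

Choose a witness $(u_Q,\chi_Q)$ for each active cell. Draw an arrow from $Q$ to another active cell $Q'$ if $\mu(u_Q)$ has an atom in the interior of $Q'$. Out-degrees are at most $N$, so every subgraph has a vertex with at most $2N$ neighbors. Greedy selection gives $q$ cells with no arrows between them.

Take their witnesses as the points $v^l$. Testing against $\sum\pm\chi_Q$, with suitable signs, proves the inequality. Finally, $2\tau\le\|\mu(v^l)-\mu(v^{l'})\|\le N^2|v^l-v^{l'}|$ proves separation. ∎

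**Theorem 4 (faithfulness for learned features).** *If a tame, separated, plain expression $R$ is negligible, then $\|R\|_*$ is negligible.*

*Proof.* We use induction on the number of free nodes. If there are none, the two norms agree. Otherwise let $j$ be the first free node in a topological order. Its parents are fixed. We claim that
$$\max_a\sup_v\|R_a(v)-R_a(0)\|_*\approx0. \tag{10}$$

If not, Lemma 3 gives $a$ and a tame response $\mathbf r$ for which $R_a^{\mathbf r}$ moves. Take $q$ from Lemma 2, and then take $q$ points from Lemma 4. Lemma 2(b) gives a negligible combination $\sum\kappa_lR_a(v^l)$ with $\|\kappa\|_1=1$. It is tame, separated and plain, and has one fewer free node. By induction its $*$-norm is negligible, contradicting Lemma 4. This proves (10).

Put $R_\circ=\sum_aR_a(0)$. For every response, $R^{\mathbf r}=\sum_aR_a^{\mathbf r}(r_j(a))$. Thus (10) gives $R^{\mathbf r}\approx R_\circ^{\mathbf r}$ uniformly in $\mathbf r$. Averaging over the random response shows that $R_\circ$ is negligible. By induction $\|R_\circ\|_*$ is negligible, and hence so is $\|R\|_*$. ∎

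## S3. Removing the Label Mechanism

Theorem 4 requires $Y$ to be fixed, because Lemma 4 has no analogue for a discrete node. This section supplies the reduction to that case.

Put $\beta^S_c=\beta_c$ and $\beta^T_c=-1$. By (4), $\beta_c\le n$. The residual in (2) is the tame expression
$$\mathcal R=\sum_e\mathbb E\big[\beta^e_Y\,\delta_{f^e(V)}\mid do(E=e)\big].$$
For $x\in[0,1]^{\mathsf P}$, define the plain expressions
$$K^e_c(x)=\mathbb E\big[\delta_{f^e(V)}\mid do(E=e,\,Y=c,\,V_{\mathsf P}=x)\big],\qquad L^e_{cc'}=\beta^e_cK^e_c-\beta^e_{c'}K^e_{c'}.$$

Fix $c\ne c'$ and omit these subscripts. The *contrasts* are $L^S$ and $L^T$ if the label is shifted. Otherwise the only contrast is $L^S+L^T$. A contrast $\Lambda$ *ignores* $h\in\mathsf P$ if $\|\Lambda(x)-\Lambda(x')\|_*$ is negligible, uniformly over $x,x'$ that differ only at $h$.

**Lemma 5.** *If $\mathcal R$ is negligible, every contrast ignores every node of $\mathsf P$.*

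*Proof.* Fix a topological order. By backward induction, assume that all contrasts ignore the nodes of $\mathsf P$ after $h$. Suppose that a contrast $\Lambda$ does not ignore $h$. Lemma 3 gives $x$ and a tame response $\mathbf r$ such that
$$v\mapsto\Lambda^{\mathbf r}(x_{-h},v) \tag{11}$$
moves. There is a visible $\rho$ such that it still moves after any change of $x$ by at most $\rho$. We will isolate this family from $\mathcal R$ and contradict Theorem 4.

*Choice of nodes.* If the label is not shifted, choose any directed path from $h$ to $Y$, and let $B$ be the set of latent ancestors of $h$.

If it is shifted, let $o$ be the first node of $\mathsf P\cup\{Y\}$ that is a descendant of $E$ and is either $h$ or a descendant of $h$. Choose a directed path from $h$ to $Y$ through $o$. Choose a parent $o'$ of $o$ that is $E$ or a descendant of $E$. By minimality, $o'$ is neither $h$ nor a descendant of $h$. Let $B$ consist of the latent ancestors of $h$ and of $o'$, together with $o'$ if it is latent.

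In both cases, write the path as $h=j_t\to\dots\to j_1\to Y$. The set $B\subset\mathsf P$ is disjoint from the path and contains the latent parents of its members and of $h$. Moreover:

(∗) Every node of $B$ has a child in $B$ or on the path. So does $E$, if the label is shifted.

*Blocks.* If the label is shifted, regard the two terms of $\mathcal R$ as separate blocks, and mark the block for the domain of $\Lambda$. Otherwise regard them as a single marked block.

Each operation in Steps 1 and 2 will produce a tame, separated, negligible linear combination of blocks. The blocks have distinct fixed values in $B\cup\{E\}$, and the marked block has a coefficient of visible modulus. An operation at node $j$ discards the blocks that differ from the marked one at a fixed parent of $j$. It never splits a block: $Y$ is not a parent of any node operated on, and neither is $E$ in the unshifted case.

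*Step 1: fixing $B$.* Process the nodes $j\in B$ in topological order. Apply Lemma 2(b) to the parent values of the marked block, with $q$ visibly separated points within $\rho$ of $x_j$. Each surviving block is replaced by $q$ copies. Move the mark to a copy of the marked block with $|\kappa_l|\ge1/q$.

At the end, replace $x_B$ by the values in the marked block. The family (11) still moves.

*Step 2: carrying a weight from $Y$ to $h$.* For a block with domain $e$ and values $y$ on $B$, put
$$W(j,\zeta)=\mathbb E\big[\zeta(V_j)\,L^e(V_{\mathsf P})\mid do(E=e,\,V_B=y)\big].$$
In the unshifted case, sum this over $e$. It is an expression with fixed set $B\cup\{E,Y\}$.

Let $\chi_j$ be a tame Lipschitz function of the fixed parents of $j$ that equals one at the marked values and zero at the other values present. Substituting at $Y$ the direction
$$(1\{Y=c\}-1\{Y=c'\})\,\eta(v_{j_1})\,\chi_Y$$
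turns each surviving block into $W(j_1,\eta)$. Next, let $p<t$, and let $\zeta,\eta$ be tame with $\int\zeta=0$. Each surviving block satisfies
$$W(j_p,\zeta)\big[j_p\to\zeta(v_{j_p})\,\eta(v_{j_{p+1}})\,\chi_{j_p}\big]\approx\|\zeta\|_2^2\;W(j_{p+1},\eta). \tag{12}$$

To verify (12), use the induction hypothesis to set to zero all arguments of the contrast that come after $h$. In the unshifted case we first sum over $e$, which is possible because no mechanism in $\mathsf P$ involves $E$. The free nodes of $\mathsf P$ after $j_p$ now integrate to one. The integral over $v_{j_p}$ gives $\|\zeta\|_2^2$. Restoring the arguments proves (12).

Apply Lemma 2(a) successively at $Y,j_1,\dots,j_{t-1}$, using these directions with $q$ choices $\eta_1,\dots,\eta_q$. The value of $q$ is chosen anew at each stage, and the next weight is $\zeta=\sum\kappa_l\eta_l$.

At every stage but the last, choose piecewise linear $\eta_l$ with a bounded number of pieces, disjoint supports, integral zero, sup norm one and tame slopes. Then $\|\zeta\|_2^2$ is visible, so we may divide by it in (12).

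At the last stage, choose $q$ visibly separated intervals on each of which (11) moves. To find them, test (11) against a function $\chi$ so as to obtain a tame Lipschitz function of $v$ that rises by a visible amount. Divide the rise into $2q$ equal increments, and take every other interval between the successive first hitting times. Let $\eta_l$ be a trapezoid of tame slope that equals one on the $l$th interval and zero on the others.

We obtain a negligible combination of blocks $W(h,\zeta)$. On one of the intervals, call it $H$, the weight $\zeta$ is a constant of modulus at least $1/q$.

*Step 3: contradiction.* All parents of $h$ are fixed, so Lemma 2(b) applies at $h$. By (∗), only the marked block survives. For $v\in H$, that block with $do(V_h=v)$ added is a fixed multiple, of visible modulus, of a plain expression $\Phi(v)$. This expression is $\Lambda$ with $B$ fixed at $x_B$, $h$ fixed at $v$, and the rest of $\mathsf P$ free.

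Extend $\mathbf r$ by the constants $x_j$ on the rest of $\mathsf P$. Then $\Phi^{\mathbf r}$ is the family (11), which moves on $H$. Choose points in $H$ by Lemma 4. Lemma 2(b) gives a negligible combination $\sum\kappa_l\Phi(v^l)$ with $\|\kappa\|_1=1$, while Lemma 4 makes its $*$-norm visible. This contradicts Theorem 4. ∎

## S4. Proof of Theorem 2

Project each violating candidate onto a unit vector that witnesses the violation. The resulting scalar residual $\mathcal R$ is negligible. We show that the left sides of (5)–(7) are all negligible, which is a contradiction.

Consider the plain expression
$$\bar{\mathcal R}=\sum_{e,c}\beta^e_c\pi^e_c\,\mathbb E\big[\delta_{f^e(V)}\mid do(E=e,\,Y=c)\big].$$
Put $\Delta^e_c=P^e(Y=c\mid V_{\mathsf P})-\pi^e_c$. Since $\sum_c\Delta^e_c=0$, the values satisfy
$$\mathcal R-\bar{\mathcal R}=\sum_e\sum_{c\ne1}\mathbb E^e\big[\Delta^e_c\,L^e_{c1}(V_{\mathsf P})\big].$$
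Each $\Delta^e_c$ has mean zero, and by Lemma 5 each contrast is constant up to a negligible error. In the unshifted case, neither $\Delta^e_c$ nor the law of $V_{\mathsf P}$ depends on $e$, so we may first sum over $e$. Hence $\bar{\mathcal R}$ is negligible. By Theorem 4, so is $\|\bar{\mathcal R}\|_*$.

We use the following observation three times. Divide the terms of a plain expression into two sets. A response can give the free nodes the values $v$ in the first set and $v'$ in the second, provided that every free node with $v_j\ne v'_j$ has a parent whose value distinguishes the two sets. By continuity of the features, it is enough to consider pairs $v,v'$ that differ at every node of the set being varied.

*Proof of (5).* Let $v,v'$ differ exactly on $\mathsf U$. Every node of $\mathsf U$ has a parent in $\mathsf U\cup\{E\}$. We may therefore give $v$ to the source terms of $\bar{\mathcal R}$ and $v'$ to the target terms. The result is $\delta_{f^S(v)}-\delta_{f^T(v')}$, so $f^S(v)\approx f^T(v')$ uniformly. In particular, $f^S\approx f^T$.

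*Proof of (7).* Let $v,v'$ differ exactly on $\mathsf D$. Give $v$ to the terms of class $c$ and $v'$ to the others. Since $f^S\approx f^T$, we get
$$(\beta_c\pi^S_c-\pi^T_c)\,(\delta_{f^S(v)}-\delta_{f^S(v')})\approx0.$$
Divide by $\pi^S_c\ge1/n$.

*Proof of (6).* For $h\in\mathsf P$, let $\mathsf Z_h$ consist of $h$ and the nodes reached from it by directed paths whose later nodes lie outside $\mathsf P\cup\{Y\}$. Then $\mathsf Z=\bigcup_h\mathsf Z_h$. Let $v,v'$ differ exactly on $\mathsf Z_h$.

By Lemma 5, $L=L^S_{cc'}+L^T_{cc'}$ ignores $h$. In $L(v_{\mathsf P})-L(v'_{\mathsf P})$, give $v$ to the first four terms and $v'$ to the other four. The target terms cancel, leaving
$$(\beta_c-\beta_{c'})\,(\delta_{f^S(v)}-\delta_{f^S(v')})\approx0.$$
Now $\operatorname{osc}_{\mathsf Z}\le\sum_h\operatorname{osc}_{\mathsf Z_h}$. Also $\|\beta-1\|_\infty\le\max_{c,c'}|\beta_c-\beta_{c'}|$, because $1$ is a convex combination of the weights. This completes the proof. ∎

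## S5. Proof of Theorem 1 and Corollary 1

*Exact relations.* Almost surely, every regular match makes the left sides of (5)–(7) zero. For networks, fix the architectures and an integer bound on their weights. After rescaling, the projected features form a class that has size $n$ for all large $n$. Apply Theorem 2 and the Borel–Cantelli lemma, and take a countable union over the classes.

For smooth features, fix an integer $r>bk$. Rescale a scalar projection of the match so that both features lie in the unit ball of $C^r([0,1]^k)$. This ball has sup-norm $\epsilon$-nets of log-cardinality $O(\epsilon^{-k/r})$ (van der Vaart & Wellner, 1996, Theorem 2.7.1). For large $n$, an $(n^{-b}/2)$-net thus has at most $2^n$ elements and is a class of size $n$. Rounding the match to this net gives $J\le n^{-b}$. Apply Theorem 2 and Borel–Cantelli, and let $n\to\infty$.

*A shifted label has $\beta^*\not\equiv1$ almost surely.* Take a directed path from $E$ to $Y$, and select one coefficient in (1) for each node after $E$. Choose its basis function to have frequency one in the node and in its predecessor, where these are latent, and frequency zero in the other latent parents. Use the indicator of $E=S$ wherever $E$ is a parent, and use $c=1$ at $Y$.

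Given all other coefficients, $\pi^S_1-\pi^T_1$ is a polynomial in the selected ones, and is affine in each. The coefficient of their product is found by substituting the basis functions for the mechanisms. The target contribution vanishes. In the source contribution, each latent node on the path gives a factor $\int_0^1\cos^2(\pi v)\,dv=1/2$, and the other mechanisms integrate to one. The polynomial is therefore nonzero, and it vanishes with probability zero.

*Necessity in Theorem 1.* By (5), $f^S=f^T=f$, and $f$ does not depend on $\mathsf U$. There are four cases.

- If $\beta$ differs from both $1$ and $\beta^*$, then (6) and (7) give (a).
- If $\beta=\beta^*\not\equiv1$, then (6) gives (b).
- If $\beta\equiv1$ and $\beta^*\not\equiv1$, the latent descendants of $E$ are $\mathsf U\cup\mathsf D$, and (7) gives (c).
- If $\beta=\beta^*\equiv1$, the label is not shifted, and both (b) and (c) hold.

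*Sufficiency.* The nodes outside $\mathsf U\cup\mathsf Z\cup\mathsf D$ have all their parents among themselves and include no ancestor of $Y$. They are thus independent of $Y$ and have the same law in both domains. Hence (a) gives a match that is not informative. By (3), (b) gives a correct match. Condition (c) gives a match because non-descendants of $E$ have the same law in both domains.

*Corollary 1.* Part 1 follows directly. If the label is not shifted, (c) coincides with (b). If it is shifted but not mixed, then $\mathsf Z\subset\mathsf U$, so (c) implies (a). This proves part 2.

For part 3, take $h\in\mathsf P$ that is not a descendant of $E$. The stated candidate is a match of type (c). Apply the polynomial argument above to $\operatorname{Cov}^S(\cos\pi V_h,1\{Y=1\})$, selecting coefficients at the nodes after $h$ on a path to $Y$. The coefficient of their product is a nonzero multiple of $\operatorname{Var}(\cos\pi V_h)>0$. So the match is almost surely informative. Since $V_h$ has the same law in both domains and $\pi^S\ne\pi^T$, the conditional laws of $Y$ given $V_h$ differ. ∎

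## S6. Proof of Theorem 3

We use Dudley's entropy bound (van der Vaart & Wellner, 1996) together with the bounded differences inequality. Consider functions bounded by one, with sup-norm covering numbers $\mathcal N(\epsilon)$. For $t\ge1$, with probability at least $1-e^{-t}$, their $m$-sample means have uniform error
$$O\Big(m^{-1/2}\Big(\int_0^1\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon+\sqrt t\Big)\Big).$$
The functions $\chi\circ f$ that define $J$ have $\log\mathcal N(\epsilon)\le O(1/\epsilon)+n\log(4/\epsilon)$. Apply the bound to each of the $C+1$ samples. With probability at least $1-e^{-n}$, all candidates satisfy
$$|\hat J-J|=O(\sqrt{n/m})\le n^{-b}/2,$$
because $n\ge b$ is large. This proves part 1. On the event of Theorem 2, it also shows that every passing candidate satisfies (5)–(7).

In the source domain, the nodes outside $\mathsf Z\cup\mathsf D$ are independent of $Y$. Coupling them identically in two classes gives
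$$\gamma\le\operatorname{osc}_{\mathsf Z}f^S+\operatorname{osc}_{\mathsf D}f^S. \tag{13}$$
Let $\Gamma$ be the supremum of $|f^S(v)-f^T(v')|$ over pairs with $v_{\mathsf I}=v'_{\mathsf I}$.

If the label is not shifted, then $\beta^*\equiv1$. Adding (6) and (7) and using (13) gives $\|\beta-\beta^*\|_\infty\le2/(\gamma n)$. Also $\Gamma\le1/n$ by (5).

If the label is shifted, then $\operatorname{osc}_{\mathsf Z}f^S\le2/(\gamma n)\le\gamma/2$. This follows from (6) when $\|\beta-1\|_\infty\ge\gamma$, and from (5) and $\mathsf Z\subset\mathsf U$ when the label is not mixed. By (13), $\operatorname{osc}_{\mathsf D}f^S\ge\gamma/2$, so (7) gives $\|\beta-\beta^*\|_\infty\le2/(\gamma n)$. Also $\Gamma\le1/n+\operatorname{osc}_{\mathsf Z}f^S\le3/(\gamma n)$.

Finally, by (3), the two domains can be coupled within each class so that $V_{\mathsf I}$ agrees. The left side of (8) is therefore at most
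$$\sum_c\pi^S_c\,|\beta_c-\beta^*_c|+\Gamma\le\frac5{\gamma n}.\qquad∎$$
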